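\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,indentfirst,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\ii}{\mathrm i}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\bw}{\mathbf w}
\newcommand{\bK}{\mathbf K}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bxi}{\bm\xi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}

\title{Frequency rounding: A short proof of the Sobolev convergence rate of Gaussian process networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
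We give a short, self-contained proof of Gu's theorem that a one-layer Gaussian process network with Mat\'ern-$\nu$ neurons, tuned by penalized validation, has predictive risk of order $n^{-2s/(2s+p)}$, plus the optimization error, over $p$-dimensional Sobolev balls of order $\nu\le s\le\nu+p/2$. The central step moves each low frequency of the target to the nearest of finitely many rays, and removes the resulting error exactly by a Neumann series. A leave-one-out identity and a scalar exponential moment finish the argument. No orthogonal polynomials, spherical cubature, interpolation spaces, eigenvalue estimates or matrix concentration inequalities are needed. The proof covers both endpoints of the smoothness range without logarithmic loss, and it does not use a lower bound on the design density.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many predictive models build a function of several variables from functions of one variable. In the Gaussian process network (GNet) of Gu \cite{gu2026}, each neuron applies a Gaussian process to a learned one-dimensional projection of the input. The main statistical result for this model, Theorem 4.3 of \cite{gu2026}, states that one layer of such neurons attains the classical rate $n^{-2s/(2s+p)}$ \cite{stone1982} for $s$-smooth functions of $p$ variables, without knowledge of $s$. The spectral measure of a GNet kernel, however, is carried by finitely many lines, while the spectrum of the target may fill $\R^p$. Why does this mismatch cost nothing? We answer this question by an elementary perturbation argument, which leads to a short proof of the whole theorem.

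Two difficulties must be overcome. First, one needs to resolve frequencies up to $N$ with only $\mathcal O(N^{p-1})$ ridge functions, while controlling the smoothness of their profiles. The closest classical result is due to Petrushev \cite{petrushev1998}, whose proof combines expansions in Gegenbauer polynomials with cubature on the sphere. Li, Mao and Xu \cite{li2026} extend it to quasi-uniform directions by scattered-data cubature, and reach lower smoothness by real interpolation. The recent construction in \cite{bi2026} also discretizes directions by cubature. Second, the target generally lies outside the reproducing kernel Hilbert space of the network, and this space changes with the sample size. Such misspecified regression is commonly analyzed through integral operators and operator concentration \cite{fischer2020,zhang2023}. Leave-one-out arguments \cite{zhang2003,mourtada2022} are lighter. In particular, Mourtada and Rosasco \cite{mourtada2022} treat the well-specified case by exchangeability and operator convexity; see \cite[Chapter 7]{bach2024} for extensions.

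Our first contribution is a direct proof of the required approximation. Rounding the low frequencies to the nearest available direction defines an operator within distance $1/2$ of the identity. We invert this operator, and one application of the Cauchy--Schwarz inequality then bounds the ridge profiles. Expanding perturbed exponentials in a power series is an idea of Duffin and Eachus \cite{duffin1942}, developed for the stability theorem of Paley and Wiener. Gr\"ochenig \cite{grochenig1992} combined such an expansion with Voronoi cells in irregular sampling, and \cite{adcock2017} refines his bounds and considers radial sampling. Here we adapt the device to Sobolev spaces and use it to construct ridge functions.

Our second contribution is to keep the statistical argument equally elementary. In the spirit of \cite{mourtada2022}, we use the classical leave-one-out formula \cite{craven1979} and exchangeability, but we work only with one finite Gram matrix. Its effective dimension is bounded by Taylor's formula. Parameter selection is handled by the standard method of complexity regularization \cite{barron1991}. Beyond basic Fourier analysis, linear algebra and volume comparison, the only outside result we invoke is the Sobolev extension theorem.

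No lemma or theorem of \cite{gu2026} is assumed, and its other two risk bounds, Theorems 4.1 and 4.2, follow along the way. The derivations of \cite{gu2026} are in a separate supplement that we could not consult. Our comparison of methods therefore refers to the literature above, and the standard statistical steps may overlap with that supplement.

Section \ref{sec:model} describes the model and the estimator. Section \ref{sec:theory} states three lemmas and the convergence rates they imply, and Section \ref{sec:conclusion} discusses the role of the assumptions. Complete proofs follow in Sections \ref{sec:S1}--\ref{sec:S4}, which form the Supplementary Material of this article.

\section{One-layer Gaussian process networks}
\label{sec:model}

We adopt the setting of \cite[Section 4.2]{gu2026} with lighter notation. Fix $p\ge2$, and put $\cX=[-1,1]^p$ and $\mathcal I_p=[-\sqrt p,\sqrt p]$. The observations are
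\begin{equation}
Y_i=f_0(\bX_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the inputs are i.i.d.\ from a distribution $P_X$ on $\cX$ with density at most $p_{\max}$, and the errors are i.i.d.\ $\mathcal N(0,\sigma^2)$, independent of the inputs. The target satisfies $\|f_0\|_{\infty,\cX}\le f_{0,\max}<f_{\max}$. The data are divided into a model-building sample $\mathcal D_B$ of size $n_B$ and a validation sample $\mathcal D_V$ of size $n_V$, with $n_B\asymp n_V\asymp n$. We write $\|f\|_P^2=\int|f|^2dP_X$. The symbol $|\cdot|$ denotes the Euclidean norm, and $\|\cdot\|$ denotes the operator norm.

\subsection{Posterior mean and penalized validation}

Let $c_\beta$ be the Mat\'ern correlation kernel with half-integer smoothness $\nu$ and inverse range $\beta\in[\beta_{\min},\beta_{\max}]\subset(0,\infty)$. We use two of its properties. It is a polynomial in $\beta|u-u'|$ times $\exp(-\sqrt{2\nu}\beta|u-u'|)$, so it is jointly Lipschitz on $\mathcal I_p^2\times[\beta_{\min},\beta_{\max}]$. Its spectral density $\phi_\beta$ is the probability density proportional to $(2\nu\beta^2+t^2)^{-\nu-1/2}$, so that, uniformly in $\beta$,
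\begin{equation}
c_\beta(u,u')=\int_{\R}e^{\ii t(u-u')}\phi_\beta(t)\,dt,
\qquad
\phi_\beta(t)\asymp(1+|t|)^{-(2\nu+1)}.
\label{equ:spectral}
\end{equation}

Fix $0<C_\lambda<1$. For a network with $d$ neurons, the parameter space $\Theta_d$ consists of all $\vartheta=(\bw_{1:d},\beta_{1:d},\tau_{1:d},\lambda)$ with
\[
\bw_j\in\mathbb S^{p-1},\quad
\beta_j\in[\beta_{\min},\beta_{\max}],\quad
\tau_j\ge0,\quad \sum_{j=1}^d\tau_j=1,\quad
\lambda\in[C_\lambda/n_B,1].
\]
The network kernel is $\bar c_\vartheta(\bx,\bx')=\sum_{j=1}^d\tau_jc_{\beta_j}(\bw_j^T\bx,\bw_j^T\bx')$. Let $\mathbf R_\vartheta$, $\mathbf r_\vartheta(\bx)$ and $\mathbf Y^B$ be the Gram matrix, cross-kernel vector and response vector on $\mathcal D_B$. The clipped posterior mean is
\begin{equation}
\hat f_\vartheta(\bx)=\operatorname{clip}\left\{\mathbf r_\vartheta(\bx)^T(\mathbf R_\vartheta+n_B\lambda\bI)^{-1}\mathbf Y^B\right\},
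\end{equation}
where $\operatorname{clip}$ is the projection of $\R$ onto $[-f_{\max},f_{\max}]$.

The validation loss and the penalty are
\begin{equation}
\cL(\vartheta)=\frac1{n_V}\sum_{i=1}^{n_V}\{Y_i^V-\hat f_\vartheta(\bX_i^V)\}^2,
\qquad
\pen(d)=\kappa\frac{d(p+1)\log n}{n_V}.
\end{equation}
Given a finite set $\cM$ of widths, an arbitrary, possibly randomized, algorithm returns $\hat d\in\cM$ and $\hat\vartheta\in\Theta_{\hat d}$. Its optimization error is
\begin{equation}
\mathcal R_n^{\rm opt}(f_0)=\E\Big[\cL(\hat\vartheta)+\pen(\hat d)-\inf_{d\in\cM,\,\vartheta\in\Theta_d}\{\cL(\vartheta)+\pen(d)\}\Big],
\label{equ:opt}
\end{equation}
where $\E$ averages over the data and the algorithm.

\subsection{Sobolev classes}

We normalize the Fourier transform by $g(\bx)=\int\widehat g(\bxi)e^{\ii\bxi^T\bx}d\bxi$, and equip the complex space $H^s(\R^p)$ with the norm
\[
\|g\|_s^2=\int|\widehat g(\bxi)|^2(1+|\bxi|)^{2s}d\bxi .
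\]
Every $f\in H^s(\cX)$ has an extension to $\R^p$ with $\|f\|_s\le C\|f\|_{H^s(\cX)}$, where $C$ depends only on $p$ and $s$. For noninteger $s$ this is the definition used in \cite{gu2026}, and for integer $s$ it is the extension theorem \cite[Chapter VI]{stein1970}. The same holds for the interval $\mathcal I_p\subset\R$. The target class is
\[
\mathcal W_p^s=\{f:\ \|f\|_{H^s(\cX)}\le\delta_{\mathcal R},\ \|f\|_{\infty,\cX}\le f_{0,\max}\}.
\]
Constants, including those implied by $\lesssim$, may depend on the fixed quantities introduced in this section. Unless stated otherwise, they do not depend on $n$, $d$, $\vartheta$, $f_0$, or the frequency cutoff $N$ used below.

\section{Theoretical results}
\label{sec:theory}

\subsection{Approximation by frequency rounding}

Given directions $\bw_1,\dots,\bw_d$ and integrable complex functions $b=(b_1,\dots,b_d)$ on $\R$, define
\begin{equation}
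h_b(\bx)=\sum_{j=1}^d\int_\R b_j(t)e^{\ii t\bw_j^T\bx}dt,
\qquad
J(b)=d\sum_{j=1}^d\int_\R|b_j(t)|^2(1+|t|)^{2\nu+1}dt.
\label{equ:hJ}
\end{equation}
Thus $h_b$ is a sum of $d$ ridge functions, and $J(b)$ measures its roughness relative to a network with equal weights $\tau_j=1/d$.

\begin{lemma}[Ridge approximation]
\label{lemma:approx}
There are constants $C_0,C_1\ge1$, depending only on $p$ and $\nu$, with the following property. For $N\ge1$ and any integer $d\ge C_0N^{p-1}$, there are directions $\bw_1,\dots,\bw_d\in\mathbb S^{p-1}$ such that, for every $0\le s\le\nu+p/2$ and $f\in H^s(\R^p)$, some $b$ satisfies
\begin{equation}
\|f-h_b\|_{L_2(\cX)}^2\le C_1N^{-2s}\|f\|_s^2,
\qquad
J(b)\le C_1N^{2\nu+p-2s}\|f\|_s^2 .
\label{equ:approx}
\end{equation}
\end{lemma}

The geometric reason is that, with this many rays, every frequency in the ball of radius $N$ lies within a small constant distance of a ray. On the bounded set $\cX$, so small a shift of frequency is an invertible perturbation. The rounding error need not tend to zero with $N$, and this is why no accurate integration rule on the sphere is required.

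\subsection{Predictive risk before and after selection}

The next lemma converts any ridge approximation into a risk bound. It requires no smoothness of $f_0$.

\begin{lemma}[Risk at fixed parameters]
\label{lemma:risk}
Let $\vartheta\in\Theta_d$ have equal weights $\tau_j=1/d$, and form $h_b$ with the directions of $\vartheta$. For every $b$ and every $N\ge1$,
\begin{equation}
\E\|\hat f_\vartheta-f_0\|_P^2
\lesssim
\|f_0-h_b\|_P^2+\lambda J(b)+\frac{dN+N^{-2\nu}/\lambda}{n_B},
\label{equ:risk}
\end{equation}
with a constant independent of $b$.
\end{lemma}

Up to a constant factor, the penalty and the optimization error, validation does as well as any fixed choice of parameters.

\begin{lemma}[Risk after validation]
\label{lemma:select}
Let $\cM$ be any nonempty finite set of widths, $\kappa\ge40(\sigma^2+f_{\max}^2)$, and $n\ge3\max(1,\beta_{\max})$. Then
\begin{equation}
\E\|\hat f_{\hat\vartheta}-f_0\|_P^2
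\le
4\inf_{d\in\cM,\,\vartheta\in\Theta_d}\left\{\E\|\hat f_\vartheta-f_0\|_P^2+\pen(d)\right\}
+4\mathcal R_n^{\rm opt}(f_0)+Cn^{-2},
\label{equ:select}
\end{equation}
with $C$ independent of $\cM$. This holds for every family of positive-semidefinite correlation kernels that is jointly Lipschitz on $\mathcal I_p^2\times[\beta_{\min},\beta_{\max}]$.
\end{lemma}

When $\cM$ has one element, the penalty cancels in (\ref{equ:opt}), and Lemma \ref{lemma:select} gives Theorem 4.1 of \cite{gu2026} with no restriction on the growth of the width.

\subsection{Convergence rates}

If the target is already a sum of ridge functions, Lemma \ref{lemma:risk} is enough.

\begin{corollary}[Fixed width; Theorem 4.2 of \cite{gu2026}]
\label{cor:ridge}
Fix $d$ and $\nu\le s\le\nu+1/2$. Suppose that $f_0(\bx)=\sum_{j=1}^dg_j(\bw_j^T\bx)$, with $\bw_j\in\mathbb S^{p-1}$, $\sum_j\|g_j\|_{H^s(\mathcal I_p)}^2\le\delta_{\mathcal R}^2$ and $\sum_j\|g_j\|_{\infty,\mathcal I_p}\le f_{0,\max}$. Then, with a constant that may depend on $d$,
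\[
\inf_{\vartheta\in\Theta_d}\E\|\hat f_\vartheta-f_0\|_P^2\lesssim n_B^{-\frac{2s}{2s+1}}.
\]
\end{corollary}

For a general smooth target, the three lemmas combine to give the main theorem.

\begin{theorem}[Adaptive Sobolev rate; Theorem 4.3 of \cite{gu2026}]
\label{theorem:main}
Fix $C_D\ge C_0$ and $\kappa\ge40(\sigma^2+f_{\max}^2)$, and let
\begin{equation}
\cM=\left\{2^k:\ 0\le k\le\left\lceil\log_2\left(C_Dn_B^{\frac{p-1}{2\nu+p}}\right)\right\rceil\right\}.
\label{equ:widths}
\end{equation}
For every $\nu\le s\le\nu+p/2$ and all sufficiently large $n$,
\begin{equation}
\sup_{f_0\in\mathcal W_p^s}\E\|\hat f_{\hat\vartheta}-f_0\|_P^2
\lesssim
n_B^{-\frac{2s}{2s+p}}+\sup_{f_0\in\mathcal W_p^s}\mathcal R_n^{\rm opt}(f_0).
\label{equ:main}
\end{equation}
\end{theorem}

The estimator, the candidate widths, the penalty and the smoothness range are those of \cite{gu2026}. As required there, neither $C_D$ nor $\kappa$ depends on $s$. The positive lower bound on the design density assumed in \cite{gu2026} is not needed.

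\section{Concluding remarks}
\label{sec:conclusion}

The proof shows where each end of the smoothness range is used. The upper end enters in Lemma \ref{lemma:approx}, where the Jacobian of polar coordinates raises the one-dimensional exponent $2\nu+1$ to $2\nu+p$. The lower end only ensures that the width and the regularization parameter that balance (\ref{equ:risk}) belong to the permitted sets. Gaussian noise is used only through its variance and its moment generating function. As in \cite{gu2026}, the optimization error remains a term in the bound, and controlling it for a practical training algorithm is a separate problem.

\clearpage
\section*{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}

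\section{Proof of Lemma \ref{lemma:approx}}
\label{sec:S1}

\paragraph{Rounding.}
Let $\eta=c_pd^{-1/(p-1)}$. If $c_p$ is large enough in terms of $p$, comparison of areas shows that a maximal $\eta$-separated subset of $\mathbb S^{p-1}$ has at most $d$ points. List them as $\bw_1,\dots,\bw_d$, with repetitions if necessary. Assign each unit vector to the nearest $\bw_j$, breaking ties by the smallest index. This partitions the sphere into cells $S_j$. By maximality $S_j$ lies within distance $\eta$ of $\bw_j$, so $\operatorname{area}(S_j)\lesssim1/d$. Define the displacement
\[
\bm\zeta(\bxi)=|\bxi|\bw_j-\bxi
\quad\text{if }0<|\bxi|\le N\text{ and }\bxi/|\bxi|\in S_j,
\]
and $\bm\zeta(\bxi)=\mathbf 0$ otherwise. Then $|\bm\zeta|\le N\eta\le c_pC_0^{-1/(p-1)}$.

\paragraph{Inversion.}
For $l=1,\dots,p$, fix $\chi_l\in C_c^\infty(\R^p)$ with $\chi_l(\bx)=x_l$ on $\cX$. Define operators on $H^s(\R^p)$ by
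\[
U_lg=\chi_lg,\qquad \widehat{V_lg}=\ii\zeta_l\,\widehat g .
\]
Clearly $\|V_l\|\le N\eta$. Since $\widehat{\chi_lg}=\widehat\chi_l*\widehat g$ and $1+|\bxi|\le(1+|\bxi-\bxi'|)(1+|\bxi'|)$, Young's inequality gives
\[
\|U_l\|\le\Lambda:=\max_k\int|\widehat\chi_k(\bxi)|(1+|\bxi|)^{\nu+p/2}d\bxi .
\]
Hence, in multi-index notation, the series
\begin{equation}
T=\sum_{\alpha\in\mathbb N_0^p}\frac{U^\alpha V^\alpha}{\alpha!}
\qquad\text{converges, and}\qquad
\|T-I\|\le e^{p\Lambda N\eta}-1\le\frac12,
\label{equ:T}
\end{equation}
once $C_0$ is large enough in terms of $p$ and $\nu$. By the Neumann series, $f=Tg$ for some $g$ with $\|g\|_s\le2\|f\|_s$.

Write $g=g_{\rm lo}+g_{\rm hi}$, where $\widehat g_{\rm lo}=\widehat g\,1_{\{|\bxi|\le N\}}$. Every $V_l$ annihilates $g_{\rm hi}$, so $Tg_{\rm hi}=g_{\rm hi}$. Since $\widehat g_{\rm lo}$ is integrable, the series for $Tg_{\rm lo}$ also converges uniformly on $\cX$. For almost every $\bx\in\cX$ we therefore have
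\[
Tg_{\rm lo}(\bx)
=\int_{|\bxi|\le N}\widehat g(\bxi)\,e^{\ii\bxi^T\bx}\sum_\alpha\frac{\bx^\alpha\{\ii\bm\zeta(\bxi)\}^\alpha}{\alpha!}\,d\bxi
=\int_{|\bxi|\le N}\widehat g(\bxi)\,e^{\ii\{\bxi+\bm\zeta(\bxi)\}^T\bx}d\bxi .
\]
In polar coordinates $\bxi=t\bm\omega$, the last integral is $h_b(\bx)$ with
\[
b_j(t)=1_{[0,N]}(t)\,t^{p-1}\int_{S_j}\widehat g(t\bm\omega)\,d\bm\omega .
\]

\paragraph{The two bounds.}
We have shown that $f-h_b=g_{\rm hi}$ almost everywhere on $\cX$. Plancherel's theorem gives $\|g_{\rm hi}\|_{L_2}^2\le(2\pi)^pN^{-2s}\|g\|_s^2$, which proves the first bound in (\ref{equ:approx}). By the Cauchy--Schwarz inequality and $\operatorname{area}(S_j)\lesssim1/d$,
\[
d\,|b_j(t)|^2\lesssim t^{2(p-1)}\int_{S_j}|\widehat g(t\bm\omega)|^2d\bm\omega,\qquad 0\le t\le N.
\]
Insert this in (\ref{equ:hJ}) and return to Cartesian coordinates. Since $2s\le2\nu+p$,
\[
J(b)\lesssim\int_{|\bxi|\le N}|\widehat g(\bxi)|^2(1+|\bxi|)^{2\nu+p}d\bxi\le(2N)^{2\nu+p-2s}\|g\|_s^2 .
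\]
This proves the second bound. All constants depend only on $p$ and $\nu$. \qed

\section{Proof of Lemma \ref{lemma:risk}}
\label{sec:S2}

Put $m=n_B+1$ and $\rho=n_B\lambda\ge C_\lambda$. Let $\bX_1,\dots,\bX_{m-1}$ be the inputs of $\mathcal D_B$, and let $\bX_m\sim P_X$ be an independent test input. Denote by $\bK$ the Gram matrix of $\bar c_\vartheta$ at these $m$ points, and by $\mathbf f$ and $\mathbf h$ the vectors of values of $f_0$ and $h_b$. The matrix $\bH=\bK(\bK+\rho\bI)^{-1}$ satisfies
\[
\mathbf 0\preceq\bH\preceq\bI,\qquad \bH\preceq\bK/\rho,\qquad \bI-\bH=\rho(\bK+\rho\bI)^{-1}.
\]

\paragraph{Leaving one out.}
Let $\mathbf r=\mathbf r_\vartheta(\bX_m)$, $\mathbf a=(\mathbf R_\vartheta+\rho\bI)^{-1}\mathbf r$ and $\mathbf v=(-\mathbf a^T,1)^T$. Block multiplication gives $(\bK+\rho\bI)\mathbf v=\mu\mathbf e_m$, where $\mathbf e_m$ is the last coordinate vector and $\mu=1+\rho-\mathbf r^T\mathbf a$. We have $\mu=\mathbf v^T(\bK+\rho\bI)\mathbf v>0$ and $\mathbf r^T\mathbf a\ge0$. Thus
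\[
\mathbf v=\frac\mu\rho(\bI-\bH)\mathbf e_m,\qquad 0<\frac\mu\rho\le1+\frac1{C_\lambda}.
\]
The prediction error before clipping is
\[
f_0(\bX_m)-\mathbf a^T\mathbf Y^B
=\mathbf v^T\mathbf f+\sum_{i<m}v_i\varepsilon_i
=\frac\mu\rho\Big\{[(\bI-\bH)\mathbf f]_m-\sum_{i<m}H_{im}\varepsilon_i\Big\},
\]
and clipping cannot increase its absolute value. Average its square over the noise, and use $\sum_iH_{im}^2=(\bH^2)_{mm}\le H_{mm}$. Since the $m$ inputs are exchangeable, we obtain
\begin{equation}
\E\|\hat f_\vartheta-f_0\|_P^2
\lesssim\E\left\{[(\bI-\bH)\mathbf f]_m^2+\sigma^2H_{mm}\right\}
=\frac1m\E\left\{|(\bI-\bH)\mathbf f|^2+\sigma^2\tr\bH\right\}.
\label{equ:loo}
\end{equation}

\paragraph{Bias.}
Let $\bm\psi_{j,t}\in\mathbb C^m$ have entries $e^{\ii t\bw_j^T\bX_i}$. By (\ref{equ:spectral}) and (\ref{equ:hJ}),
\begin{equation}
\bK=\frac1d\sum_{j=1}^d\int\bm\psi_{j,t}\bm\psi_{j,t}^*\,\phi_{\beta_j}(t)\,dt,
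\qquad
\mathbf h=\sum_{j=1}^d\int b_j(t)\bm\psi_{j,t}\,dt .
\label{equ:K}
\end{equation}
The Cauchy--Schwarz inequality and the lower bound on $\phi_\beta$ give $|\mathbf z^*\mathbf h|^2\lesssim J(b)\,\mathbf z^*\bK\mathbf z$ for every $\mathbf z\in\mathbb C^m$. The eigenvalues of $(\bI-\bH)\bK(\bI-\bH)$ have the form $\rho^2k/(k+\rho)^2$ with $k\ge0$, so they are at most $\rho$. Taking $\mathbf z=(\bI-\bH)\mathbf y$ and maximizing over unit vectors $\mathbf y$, we get $|(\bI-\bH)\mathbf h|^2\lesssim\rho J(b)$. Therefore
\begin{equation}
\frac1m\E|(\bI-\bH)\mathbf f|^2
\le\frac2m\E\left\{|\mathbf f-\mathbf h|^2+|(\bI-\bH)\mathbf h|^2\right\}
\lesssim\|f_0-h_b\|_P^2+\lambda J(b).
\label{equ:bias}
\end{equation}

\paragraph{Variance.}
Let $M=\lceil e^2\sqrt p\,N\rceil$. For $|t|\le N$ and $u\in\mathcal I_p$, Taylor's formula and $M!\ge(M/e)^M$ give
\[
\Big|e^{\ii tu}-\sum_{k<M}\frac{(\ii tu)^k}{k!}\Big|\le\frac{(\sqrt p\,N)^M}{M!}\le e^{-M}\le e^{-N}.
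\]
Let $\bm\Pi$ be the projection onto the orthogonal complement of the $dM$ vectors $\{(\bw_j^T\bX_i)^k\}_{i=1}^m$, where $1\le j\le d$ and $0\le k<M$. Then $|\bm\Pi\bm\psi_{j,t}|^2$ is at most $me^{-2N}$ for $|t|\le N$, and at most $m$ for all $t$. Since $\int_{|t|>N}\phi_\beta(t)\,dt\lesssim N^{-2\nu}$, Equation (\ref{equ:K}) gives $\tr(\bm\Pi\bK)\lesssim mN^{-2\nu}$. Hence
\begin{equation}
\tr\bH=\tr\{(\bI-\bm\Pi)\bH\}+\tr(\bm\Pi\bH)
\le dM+\frac{\tr(\bm\Pi\bK)}\rho
\lesssim dN+\frac{N^{-2\nu}}\lambda .
\label{equ:variance}
\end{equation}
Substituting (\ref{equ:bias}) and (\ref{equ:variance}) in (\ref{equ:loo}) proves the lemma. \qed

\section{Proof of Lemma \ref{lemma:select}}
\label{sec:S3}

Put $\cL_0=n_V^{-1}\sum_i(\varepsilon_i^V)^2$ and
\[
Z(\vartheta)=\tfrac14\|\hat f_\vartheta-f_0\|_P^2-\{\cL(\vartheta)-\cL_0\}.
\]

\paragraph{One parameter.}
Fix $\vartheta$ and condition on $\mathcal D_B$. Let $u=\hat f_\vartheta-f_0$ and $\gamma=1/(4\sigma^2+4f_{\max}^2)$, so that $2\gamma\sigma^2\le1/2$ and $\gamma u^2\le1$. The difference $\cL(\vartheta)-\cL_0$ is an average of $n_V$ independent copies of $u(\bX)^2-2\varepsilon u(\bX)$. Integrating over $\varepsilon$, and then using $e^{-z}\le1-z/2$ on $[0,1]$, we find
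\[
\E e^{-\gamma\{u(\bX)^2-2\varepsilon u(\bX)\}}
=\E e^{-\gamma(1-2\gamma\sigma^2)u(\bX)^2}
\le\E e^{-\gamma u(\bX)^2/2}
\le1-\frac\gamma4\|u\|_P^2
\le e^{-\gamma\|u\|_P^2/4}.
\]
Multiplying over the validation sample and averaging over $\mathcal D_B$ gives
\begin{equation}
\E e^{\gamma n_VZ(\vartheta)}\le1 .
\label{equ:mgf}
\end{equation}

\paragraph{A finite net.}
Equip $\R^{d(p+2)+1}\supset\Theta_d$ with the norm
\[
\max\Big\{\max_j|\bw_j|,\ \max_j|\beta_j|,\ \sum_j|\tau_j|,\ |\lambda|\Big\}.
\]
The set $\Theta_d$ lies in the ball of radius $\max(1,\beta_{\max})\le n/3$. By comparison of volumes, a maximal $n^{-4}$-separated subset $\Gamma_d\subset\Theta_d$ has at most $n^{5\{d(p+2)+1\}}\le n^{9d(p+1)}$ elements.

Given $\vartheta\in\Theta_d$, choose $\vartheta'\in\Gamma_d$ within distance $n^{-4}$. Since $c_\beta$ is Lipschitz and bounded by one, $|\bar c_\vartheta-\bar c_{\vartheta'}|\lesssim n^{-4}$ on $\cX^2$, uniformly in $d$. Write $\mathbf A=\mathbf R_\vartheta+n_B\lambda\bI$ and $\mathbf r=\mathbf r_\vartheta(\bx)$, and use primes for $\vartheta'$. Then $\|\mathbf A-\mathbf A'\|\lesssim n^{-3}$, $|\mathbf r-\mathbf r'|\lesssim n^{-7/2}$ and $|\mathbf r'|\le n^{1/2}$. Both inverses have norm at most $1/C_\lambda$, so
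\[
|\mathbf A^{-1}\mathbf r-(\mathbf A')^{-1}\mathbf r'|
\le C_\lambda^{-1}|\mathbf r-\mathbf r'|+C_\lambda^{-2}\|\mathbf A-\mathbf A'\|\,|\mathbf r'|
\lesssim n^{-5/2}.
\]
Clipping is $1$-Lipschitz, and thus $\|\hat f_\vartheta-\hat f_{\vartheta'}\|_{\infty,\cX}\lesssim n^{-5/2}|\mathbf Y^B|$. As both predictors and $f_0$ are bounded by $f_{\max}$,
\begin{equation}
|Z(\vartheta)-Z(\vartheta')|\le\Delta:=Cn^{-5/2}|\mathbf Y^B|\Big(1+\frac1{n_V}\sum_i|Y_i^V|\Big).
\label{equ:net}
\end{equation}
The variable $\Delta$ does not depend on $d$ or $\vartheta$. Independence of the two samples and $\E|\mathbf Y^B|\lesssim n^{1/2}$ give $\E\Delta\lesssim n^{-2}$.

\paragraph{All parameters.}
Let $Z^*=\max_{d\in\cM,\,\vartheta\in\Gamma_d}\{Z(\vartheta)-\pen(d)\}$. By Jensen's inequality, (\ref{equ:mgf}) and $\gamma\kappa\ge10$,
\[
e^{\gamma n_V\E Z^*}\le\E e^{\gamma n_VZ^*}\le\sum_{d\ge1}n^{9d(p+1)}n^{-10d(p+1)}\le1 .
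\]
Thus $\E Z^*\le0$. By (\ref{equ:net}), $Z(\hat\vartheta)-\pen(\hat d)\le Z^*+\Delta$. Taking expectations and using (\ref{equ:opt}), we obtain, for every fixed $d\in\cM$ and $\vartheta\in\Theta_d$,
\begin{align*}
\tfrac14\E\|\hat f_{\hat\vartheta}-f_0\|_P^2
&\le\E\{\cL(\hat\vartheta)+\pen(\hat d)-\cL_0\}+\E\Delta\\
&\le\E\{\cL(\vartheta)-\cL_0\}+\pen(d)+\mathcal R_n^{\rm opt}(f_0)+\E\Delta .
\end{align*}
Since $\E\{\cL(\vartheta)-\cL_0\}=\E\|\hat f_\vartheta-f_0\|_P^2$, this proves (\ref{equ:select}). \qed

\section{Proofs of the convergence rates}
\label{sec:S4}

\begin{proof}[Proof of Corollary \ref{cor:ridge}]
Let $N=n_B^{1/(2s+1)}$. Take the directions of $f_0$, together with $\tau_j=1/d$, $\beta_j=\beta_{\min}$ and $\lambda=N^{-(2\nu+1)}$. Since $s\ge\nu$, we have $\lambda\in[1/n_B,1]$. Extend each $g_j$ to $H^s(\R)$, and set $b_j=\widehat g_j1_{[-N,N]}$. Each $\bw_j^T\bX$ has a density bounded by $p_{\max}(2\sqrt p)^{p-1}$, so Plancherel's theorem gives $\|f_0-h_b\|_P^2\lesssim N^{-2s}$. Since $2s\le2\nu+1$, we also have $J(b)\lesssim N^{2\nu+1-2s}$. The right-hand side of (\ref{equ:risk}) is therefore $\mathcal O(N^{-2s}+N/n_B)=\mathcal O(N^{-2s})$.
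\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:main}]
Let $f_0\in\mathcal W_p^s$, extended to $\R^p$ with $\|f_0\|_s\lesssim1$. Set
\[
N=n_B^{\frac1{2s+p}},\qquad
d=2^{\lceil\log_2(C_0N^{p-1})\rceil},\qquad
\lambda=N^{-(2\nu+p)}.
\]
Since $s\ge\nu$ and $C_D\ge C_0\ge1$, the width $d$ belongs to the set (\ref{equ:widths}), and $\lambda\in[1/n_B,1]$. Take the directions and the functions $b$ from Lemma \ref{lemma:approx}, and complete $\vartheta\in\Theta_d$ by $\tau_j=1/d$ and $\beta_j=\beta_{\min}$. As the design density is bounded, (\ref{equ:approx}) gives
\[
\|f_0-h_b\|_P^2+\lambda J(b)\lesssim N^{-2s}.
\]
Moreover, $d\le2C_0N^{p-1}$ and $\log n\lesssim N$, so
\[
\frac{dN+N^{-2\nu}/\lambda}{n_B}+\pen(d)+n^{-2}\lesssim\frac{N^p}{n_B}=N^{-2s}.
\]
Lemmas \ref{lemma:risk} and \ref{lemma:select} now yield
\[
\E\|\hat f_{\hat\vartheta}-f_0\|_P^2\lesssim n_B^{-\frac{2s}{2s+p}}+\mathcal R_n^{\rm opt}(f_0).
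\]
The constant does not depend on $f_0$, and taking the supremum proves (\ref{equ:main}).
\end{proof}

\begin{thebibliography}{99}

\bibitem{adcock2017}
B. Adcock, M. Gataric, and A. C. Hansen.
Weighted frames of exponentials and stable recovery of multidimensional functions from nonuniform Fourier samples.
\emph{Applied and Computational Harmonic Analysis}, 42:508--535, 2017. arXiv:1405.3111.

\bibitem{bach2024}
F. Bach.
\emph{Learning Theory from First Principles}. MIT Press, 2024.

\bibitem{barron1991}
A. R. Barron.
Complexity regularization with application to artificial neural networks.
In \emph{Nonparametric Functional Estimation and Related Topics}, pages 561--576. Kluwer, 1991.

\bibitem{bi2026}
R. Bi and W. Deng.
Fully deterministic shallow neural networks with localized activations: Construction and optimal Sobolev approximation.
arXiv:2610.09338, 2026.

\bibitem{craven1979}
P. Craven and G. Wahba.
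Smoothing noisy data with spline functions.
\emph{Numerische Mathematik}, 31:377--403, 1979.

\bibitem{duffin1942}
R. J. Duffin and J. J. Eachus.
Some notes on an expansion theorem of Paley and Wiener.
\emph{Bulletin of the American Mathematical Society}, 48:850--855, 1942.

\bibitem{fischer2020}
S. Fischer and I. Steinwart.
Sobolev norm learning rates for regularized least-squares algorithms.
\emph{Journal of Machine Learning Research}, 21(205):1--38, 2020.

\bibitem{grochenig1992}
K. Gr\"ochenig.
Reconstruction algorithms in irregular sampling.
\emph{Mathematics of Computation}, 59:181--194, 1992.

\bibitem{gu2026}
M. Gu.
GNet: A scalable and flexible Gaussian process network with nonparametric neurons.
arXiv:2607.10735, 2026.

\bibitem{li2026}
J. Li, T. Mao, and J. Xu.
Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations.
arXiv:2608.18520, 2026.

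\bibitem{mourtada2022}
J. Mourtada and L. Rosasco.
An elementary analysis of ridge regression with random design.
\emph{Comptes Rendus Math\'ematique}, 360:1055--1063, 2022. arXiv:2203.08564.

\bibitem{petrushev1998}
P. P. Petrushev.
Approximation by ridge functions and neural networks.
\emph{SIAM Journal on Mathematical Analysis}, 30:155--189, 1998.

\bibitem{stein1970}
E. M. Stein.
\emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem{stone1982}
C. J. Stone.
Optimal global rates of convergence for nonparametric regression.
\emph{The Annals of Statistics}, 10:1040--1053, 1982.

\bibitem{zhang2023}
H. Zhang, Y. Li, W. Lu, and Q. Lin.
On the optimality of misspecified kernel ridge regression.
arXiv:2305.07241, 2023.

\bibitem{zhang2003}
T. Zhang.
Leave-one-out bounds for kernel methods.
\emph{Neural Computation}, 15:1397--1437, 2003.

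\end{thebibliography}
\end{document}
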